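# FIRST-ORDER STRUCTURE OF NON-LIPSCHITZ FUNCTIONS WITH THE DESCENT PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subderivative method of Mohammadi converges at the rate of gradient descent under a *descent property*, a form of the descent lemma that does not require continuity. We determine which lower semicontinuous functions have this property. They are the minima of countably many semiconcave functions, each defined on an affine subspace, whose subderivative is the minimum of the active directional derivatives. There is a smallest such family of subspaces, and in the semialgebraic case the class consists exactly of the finite minima. The discontinuity sets of real-valued functions with the descent property are exactly the $G_\delta$ sets that are countable unions of relatively open subsets of proper affine subspaces. These results rest on a more general theorem: countably many flat pieces already appear if Armijo backtracking terminates along every descent direction of every linear perturbation. In particular, a closed set whose tangent vectors are all feasible directions is a countable union of closures of relatively open subsets of affine subspaces.

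## 1 Introduction

We study the problem

$$\text{minimize}\quad f(x)\quad\text{subject to}\quad x\in\Omega, \tag{1.1}$$

where $\Omega\subseteq\mathbb R^n$ is nonempty, open and convex, and $f:\Omega\to\overline{\mathbb R}:=(-\infty,\infty]$ is lower semicontinuous (lsc) with nonempty domain. The subderivative of $f$ at $x\in\operatorname{dom}f$ is

$$\mathrm df(x)(w):=\liminf_{t\downarrow0,\ w'\to w}\frac{f(x+tw')-f(x)}{t}. \tag{1.2}$$

Following Mohammadi [11, Definition 4.2], we say that $f$ has the *descent property* with constant $L\ge0$ if

$$f(y)\le f(x)+\mathrm df(x)(y-x)+\frac L2\|y-x\|^2\qquad\text{for all }x\in\operatorname{dom}f,\ y\in\Omega. \tag{1.3}$$

When $\Omega=\mathbb R^n$ and $f$ is bounded below, this inequality yields an $O(\varepsilon^{-2})$ iteration bound [11, Theorem 4.7]. It is stressed in [11] that $f$ need not be Lipschitz continuous. However, the examples of (1.3) constructed there are all locally Lipschitz, and it is natural to ask what else the class contains. Our aims are

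- to describe all functions with the descent property,
- to find how much of this description follows from termination of the line search alone,
- to determine how the discontinuities of $f$ affect the algorithm.

### 1.1 Our Contribution

We first recall the algorithm of [11]. Fix $\mu\in(0,1)$ for the whole paper.

> **Subderivative Method.** Given $\varepsilon\ge0$ and $x_0\in\operatorname{dom}f$, repeat for $k=0,1,\dots$
>
> 1. Find a minimizer $w_k$ of $\mathrm df(x_k)(\cdot)$ on the closed unit ball. Stop if the minimum is at least $-\varepsilon$.
> 2. Let $\alpha_k$ be the first of the numbers $\alpha=1,\mu,\mu^2,\dots$ that satisfies, with $(x,w)=(x_k,w_k)$,
> $$f(x+\alpha w)-f(x)<\frac\alpha2\,\mathrm df(x)(w). \tag{1.4}$$
> 3. Put $x_{k+1}=x_k+\alpha_kw_k$.

A *flat* is a nonempty intersection $A$ of $\Omega$ with an affine subspace, and $\vec A$ denotes the parallel linear subspace. A function $g:A\to\mathbb R$ is *$L$-semiconcave* if $g-\frac L2\|\cdot\|^2$ is concave.

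Our main result, Theorem 3.12, states that $f$ has the descent property with constant $L$ if and only if there are **countably many** flats $A_i$ and $L$-semiconcave functions $g_i:A_i\to\mathbb R$ such that

$$f(x)=\min\{g_i(x)\mid x\in A_i\}\qquad(x\in\Omega), \tag{1.5}$$

$$\mathrm df(x)(w)=\min\{g_i'(x;w)\mid x\in A_i,\ g_i(x)=f(x),\ w\in\vec A_i\}\qquad(x\in\operatorname{dom}f,\ w\in\mathbb R^n). \tag{1.6}$$

Here $\min\emptyset=\infty$, and the other minima are attained. Countability is the essential point, since every function has the form (1.5) if all singletons may be used. It rules out jumps along a circle or on a Cantor set, although no tameness is assumed. Theorem 3.14 determines exactly which discontinuity sets occur.

The flats come from Theorem 3.6, which needs no uniform constant. Beyond calmness from below, it assumes only that backtracking terminates along all descent directions of all linear perturbations of $f$. It therefore covers both classes for which termination is proved in [11, Lemma 4.6].

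Section 2 contains examples and background. Section 3 proves the structure theorems. Section 4 shows that the descent property is equivalent to the usual step-size guarantees, settles the semialgebraic case, and describes the iterates.

## 2 Examples

**Example 2.1 (finite minima).** Suppose that (1.5) holds with finitely many $L$-semiconcave functions. Each of them satisfies

$$g_i(y)\le g_i(x)+g_i'(x;y-x)+\frac L2\|y-x\|^2\qquad(x,y\in A_i). \tag{2.1}$$

Extend $g_i$ by $\infty$ outside $A_i$. The extension is lsc, so if $g_i(x)>f(x)$, then $(g_i(x+tw')-f(x))/t\to\infty$ as $t\downarrow0$ and $w'\to w$. Since a lower limit commutes with a finite minimum, (1.6) holds. Applying (2.1) to an index that attains the minimum in (1.6) gives the descent property.

**Example 2.2 (sparse optimization).** Let $\varphi:\mathbb R^n\to\mathbb R$ be $L$-semiconcave, for instance $L$-smooth, and let $\lambda>0$. The function $\varphi(x)+\lambda\|Qx+b\|_0$ is the minimum of the functions $\varphi+\lambda|S|$ on the nonempty sets
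$$\{x\mid (Qx+b)_j=0\text{ for all }j\notin S\},$$
where $S$ runs through the sets of row indices of the matrix $Q$. Hence it has the descent property, without any passage to a Moreau envelope.

**Example 2.3 (infinitely many flats).** The indicator function $\delta_X$ of a closed set $X\subseteq\mathbb R^n$ has the descent property exactly when $x+T_X(x)\subseteq X$ for all $x\in X$, where $T_X$ is the tangent cone. This holds for
$$X=(\mathbb R\times\{0\})\cup\{(1/j,1/j^2)\mid j\in\mathbb N\},$$
so the family in (1.5) cannot always be locally finite. It fails at the origin if $1/j^2$ is replaced by $1/j$. Thus (1.6) cannot be omitted for infinite families.

**Example 2.4 (termination without the descent property).** Let $X$ be the complement of an open disc in $\mathbb R^2$. Every $w\in T_X(x)$ is a *feasible direction*, meaning that $x+tw\in X$ for all small $t>0$. Backtracking therefore terminates for $\varphi+\delta_X$ whenever $\varphi$ is differentiable. The descent property fails, because $T_X(x)=\mathbb R^2$ at interior points.

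**Example 2.5 (infinite dimensions).** Let $X\subset L^2(0,1)$ consist of the characteristic functions of the intervals $[0,t]$, $0\le t\le1$. This is the crinkled arc of [7]. If $x_j\to x$ in $X$ and $x_j\neq x$, then $(x_j-x)/\|x_j-x\|$ converges weakly to zero. Hence $T_X(x)=\{0\}$, and $\delta_X$ satisfies (1.3). The set $X$ is uncountable and contains no segment, so our results do not extend to Hilbert spaces.

### 2.1 Related works

- **Variational analysis of the descent inequality**

For *locally Lipschitz* functions, the descent inequality written with Clarke subgradients characterizes semiconcave, or upper-$\mathcal C^2$, functions. See Aragón-Artacho, Pérez-Aros and Torregrosa-Belén [2, Proposition 2.2], the local version in [1, Proposition 3.2], and the earlier theory in [4] and [14, Theorem 10.33]. This corresponds to a single flat in (1.5), and we do not claim that case as new.

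For the reverse inequality $f(y)\ge f(x)+\mathrm df(x)(y-x)$, allowing lsc functions produces only convex functions, by Poliquin's monotonicity criterion [13]. Example 2.2 shows that (1.3) behaves differently. We know of no earlier description of its discontinuous solutions.

Among *convex* sets, feasibility of all tangent vectors is a classical sign of polyhedrality; see Klee [10]. Cabrer and Mundici [3] characterize algebraically the compact sets without outgoing tangents, and show that the convex ones are polyhedra. Corollary 3.7 gives a flatness conclusion without convexity. In that setting polyhedrality fails, as Example 2.4 shows.

- **Numerical methods based on the descent inequality**

Line-search methods for upper-$\mathcal C^2$ objectives are developed in [1, 2], and with constraints in [8, 9]. On general closed sets, one usually follows a tangent step by a retraction [12, 15]. Schneider and Uschmajew [15] avoid retractions for low-rank matrices by searching in only part of the tangent cone. Corollary 3.7 shows how special a set must be if straight-line search is possible along all tangent vectors.

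### 2.2 Preliminaries

Our notation follows [14]. Norms are Euclidean, "countable" includes "finite", and limits as $y\to x$ allow $y=x$. We write $f^v:=f-\langle v,\cdot\rangle$.

We call $f$ *calm from below* if each $x\in\operatorname{dom}f$ admits a constant $c$ with $f(y)\ge f(x)-c\|y-x\|$ for $y$ near $x$. At a given $x$, this is equivalent to $\mathrm df(x)(0)=0$, and also to $\mathrm df(x)(w)>-\infty$ for all $w$ [14, Proposition 8.32]. It is the standing assumption on the algorithm in [11]. As in [11], $f$ is *directionally lower regular* if the directional derivative $f'(x;w)$ exists in $[-\infty,\infty]$ and equals $\mathrm df(x)(w)$ for all $x\in\operatorname{dom}f$ and all $w$.

A semiconcave function on a flat is locally Lipschitz and directionally differentiable. A real-valued concave function on a flat $A$ has a supergradient in $\vec A$ at every point. A real-valued infimum of $L$-semiconcave functions on a common flat is $L$-semiconcave. Finally, Lebesgue measure on a flat gives the following fact.

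**(F)** A nonempty relatively open subset of a flat $A$ is not covered by countably many flats none of which contains $A$.

## 3 First-order variational analysis of functions with finite backtracking

**Definition 3.1 (finite backtracking).** We say that $f$ has *finite backtracking* if it is calm from below and the following holds. Whenever $v\in\mathbb R^n$, $x\in\operatorname{dom}f$, $\|w\|\le1$ and $\mathrm df^v(x)(w)<0$, there is an integer $j\ge0$ such that $x+\mu^jw\in\Omega$ and $f^v$ satisfies (1.4) with $\alpha=\mu^j$.

All descent directions are admitted here, and not only the steepest ones.

**Lemma 3.2 (consequences of the descent property).** *Each of the following conditions implies the next:*

(i) *$f$ has the descent property;*

(ii) *$f$ is calm from below and directionally lower regular;*

(iii) *$f$ has finite backtracking;*

(iv) *$f$ is calm from below and, for all $x\in\operatorname{dom}f$ and $w\in\mathbb R^n$,*

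$$\mathrm df(x)(w)<\infty\quad\Longrightarrow\quad\liminf_{j\to\infty}f(x+\mu^jw)\le f(x). \tag{3.1}$$

**Proof.** Assume (i). Taking $y=x$ in (1.3) gives $\mathrm df(x)(0)=0$. Taking $y=x+tw$ gives $\limsup_{t\downarrow0}(f(x+tw)-f(x))/t\le\mathrm df(x)(w)$. This proves (ii).

Under (ii), the difference quotients of $f^v$ along a descent direction $w$ converge to $\mathrm df^v(x)(w)<\frac12\mathrm df^v(x)(w)$. This gives (iii), as in [11, Lemma 4.6].

Assume (iii), and let $w\ne0$ satisfy $\mathrm df(x)(w)<\infty$. Choose $v$ with $\mathrm df^v(x)(w)<0$. Applying Definition 3.1 to $\mu^iw$ for all large $i$, we find arbitrarily large $j$ with $f^v(x+\mu^jw)<f^v(x)$. This gives (3.1), which is trivial for $w=0$. ∎

From here through Theorem 3.6, assume that $f$ satisfies (iv). We decompose the domain as in the proof of Stepanov's theorem [6, 3.1.8–3.1.9]. For $m\in\mathbb N$, let $F_m$ be the set of $x\in\Omega$ such that $f(x)\le m$ and

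$$\|y-x\|<1/m\quad\Longrightarrow\quad y\in\Omega\ \text{ and }\ f(y)\ge f(x)-m\|y-x\|.$$

For a flat $A$, let $U_A$ be the union over $m$ of the interiors of $F_m\cap A$ relative to $A$. We say that $A$ **carries** a point $x\in\operatorname{dom}f$ if there are $a_j\in U_A$ with $a_j\to x$ and $f(a_j)\to f(x)$. In that case $x\in A$.

**Lemma 3.3 (Lipschitz pieces).** *The sets $F_m$ are closed, their union is $\operatorname{dom}f$, and*

$$|f(x)-f(y)|\le m\|x-y\|\qquad\text{for }x,y\in F_m\text{ with }\|x-y\|<1/m. \tag{3.2}$$

*For each flat $A$, the restriction of $f$ to $U_A$ is locally Lipschitz, and $U_A$ meets every nonempty relatively open subset of $A$ contained in $\operatorname{dom}f$.*

**Proof.** Let $x_j\in F_m$ converge to $x$. If $\|y-x\|<1/m$, then $\|y-x_j\|<1/m$ for large $j$. Hence $y\in\Omega$ and $f(y)\ge f(x_j)-m\|y-x_j\|$. In particular $x\in\Omega$, and lower semicontinuity shows that $x\in F_m$.

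The sets $F_m$ cover $\operatorname{dom}f$ by calmness from below. Using the defining inequality at both $x$ and $y$ gives (3.2), and hence the Lipschitz assertion. The last assertion follows from the Baire category theorem. ∎

The next lemma is the only place where (3.1) is used.

**Lemma 3.4 (an open set of directions).** *Let $B$ be a flat and $x\in B\cap\operatorname{dom}f$. If $\mathrm df(x)(\cdot)<\infty$ on a nonempty relatively open subset $W$ of $\vec B$, then $B$ carries $x$.*

**Proof.** We may assume that $W$ is bounded. Fix $\eta>0$, and choose $j_0$ such that, for $j\ge j_0$, the set $x+\mu^jW$ lies in $\Omega$ and within distance $\eta$ of $x$. The sets
$$W_j:=\{u\in W\mid f(x+\mu^ju)\le f(x)+\eta\},\qquad j\ge j_0,$$
are closed in $W$, and they cover $W$ by (3.1). By the Baire theorem, one of them has nonempty relative interior. For this $j$, Lemma 3.3 gives a point $b\in U_B\cap(x+\mu^jW_j)$. Thus $\|b-x\|\le\eta$ and $f(b)\le f(x)+\eta$. Let $\eta\downarrow0$ and use lower semicontinuity. ∎

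We now show that all but countably many flats can be enlarged. The reason is that when flats accumulate at $A$, they produce a half-space of directions with finite subderivative, of dimension $\dim A+1$.

**Lemma 3.5 (enlarging a flat).** *For each flat $C$ there is a countable family $\mathcal I(C)$ of flats contained in $C$ with the following property. If $A\subseteq C$ is a flat not in $\mathcal I(C)$, and $O$ is a nonempty relatively open subset of $U_A$, then some point of $O$ is carried by a flat $B$ with $A\subsetneq B\subseteq C$.*

**Proof.** Identify a flat with the orthogonal projection onto its affine hull. The flats then form a subset of the finite-dimensional space of affine maps of $\mathbb R^n$.

Let $R\subseteq\Omega$ be an open ball with rational center and radius, and let $k\ge0$ and $m\ge1$ be integers. Denote by $\mathcal S(R,k,m)$ the set of $k$-dimensional flats $A\subseteq C$ with $\emptyset\ne A\cap R\subseteq F_m$. This set has only countably many isolated points. Let $\mathcal I(C)$ consist of the isolated points of all the sets $\mathcal S(R,k,m)$.

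Let $A$ and $O$ be as in the statement, and put $k=\dim A$. By the definition of $U_A$, there are $R$ and $m$ with $\emptyset\ne A\cap R\subseteq O\cap F_m$. Since $A$ is not isolated in $\mathcal S(R,k,m)$, that set contains flats $A_j\ne A$ whose projections $\pi_j$ converge to the projection associated with $A$. Let $P_j$ be the linear part of $\pi_j$. Then $P_j$ converges to the orthogonal projection $P$ onto $\vec A$.

No $A_j$ contains $A$, because the dimensions agree. By (F), there is a point $a\in A\cap R$ that lies in no $A_j$. Put
$$t_j:=\|\pi_j(a)-a\|>0,\qquad w_j:=\frac{\pi_j(a)-a}{t_j}.$$
Then $t_j\to0$, and along a subsequence $w_j$ converges to a unit vector $w\in\vec C$. From $P_jw_j=0$ we get $Pw=0$, so $w\notin\vec A$.

Fix $u\in\vec A$. For large $j$, the point
$$\pi_j(a+t_ju)=a+t_j(w_j+P_ju)$$
lies in $A_j\cap R\subseteq F_m$. Also $a\in F_m$ and $w_j+P_ju\to w+u$. Therefore (3.2) gives
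$$\mathrm df(a)(w+u)\le m\|w+u\|<\infty .$$
By positive homogeneity, $\mathrm df(a)(\cdot)<\infty$ on $\{u+sw\mid u\in\vec A,\ s>0\}$, which is relatively open in $\vec A+\mathbb Rw$. By Lemma 3.4, the flat $B:=\Omega\cap(a+\vec A+\mathbb Rw)$ carries $a$. ∎

**Theorem 3.6 (flatness under finite backtracking).** *Let $f$ have finite backtracking, or more generally satisfy condition (iv) of Lemma 3.2.*

(i) *For each flat $C$, the points of $C\cap\operatorname{dom}f$ that are not carried by $C$ lie in countably many flats strictly contained in $C$.*

(ii) *There are countably many flats $A_i$ such that every point of $\operatorname{dom}f$ is carried by one of them. Thus $f$ is locally Lipschitz on each relatively open set $U_{A_i}\subseteq A_i$, and*
$$f=\min_i\ \operatorname{cl}\big(f+\delta_{U_{A_i}}\big),$$
*where $\operatorname{cl}$ denotes the lsc hull on $\Omega$.*

**Proof.** (i) Let $\Gamma$ be the closure of the graph of $f|_{U_C}$. The set in question is
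$$N:=\{x\in C\cap\operatorname{dom}f\mid (x,f(x))\notin\Gamma\}.$$
We claim that $N$ is covered by the members of $\mathcal H:=\mathcal I(C)\setminus\{C\}$.

Call a flat $A\subseteq C$ *uncovered* if $U_A\cap N\ne\emptyset$ and no member of $\mathcal H$ contains $A$. If the claim fails at $x\in N$, then $\{x\}$ is uncovered, since $U_{\{x\}}=\{x\}$. Choose an uncovered flat $A$ of the largest dimension. We have $A\ne C$, because $U_C\cap N=\emptyset$. Hence $A\notin\mathcal I(C)$.

The function $f|_{U_A}$ is continuous and $\Gamma$ is closed, so $U_A\cap N$ is relatively open in $U_A$. By Lemma 3.5, some $a\in U_A\cap N$ is carried by a flat $B$ with $A\subsetneq B\subseteq C$. There are thus $b_j\in U_B$ with
$$(b_j,f(b_j))\to(a,f(a))\notin\Gamma.$$
It follows that $b_j\in N$ for large $j$. No member of $\mathcal H$ contains $B$, since none contains $A$. So $B$ is uncovered, contrary to the choice of $A$.

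(ii) We show by induction on $\dim C$ that countably many flats suffice to carry the points of $C\cap\operatorname{dom}f$. If $C$ is a singleton, then $C$ itself suffices. In general, take $C$ together with the families that the induction hypothesis provides for the flats in (i). Now choose $C=\Omega$.

Each function $\operatorname{cl}(f+\delta_{U_{A_i}})$ is at least $f$, by lower semicontinuity, and equals $f$ at the points carried by $A_i$. This proves the formula. ∎

**Corollary 3.7 (sets whose tangent vectors are feasible).** *Let $X\subseteq\mathbb R^n$ be nonempty and closed, and suppose that every tangent vector at every point of $X$ is a feasible direction. Then $X$ is a countable union of closures of relatively open subsets of affine subspaces. In particular, its Hausdorff dimension is an integer.*

**Proof.** The function $\delta_X$ is calm from below and directionally lower regular. Apply Theorem 3.6(ii). ∎

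The next corollary shows that Example 2.2 has no orthogonally invariant analogue for matrices: a jump cannot reward a loss of rank, except at the zero matrix.

**Corollary 3.8 (functions of singular values).** *Let $f$ have finite backtracking on $\Omega=\mathbb R^{p\times q}$, and suppose that $f(PXQ)=f(X)$ for all $X$ and all orthogonal matrices $P,Q$. Then each $X\in\operatorname{dom}f$ with $0<\operatorname{rank}X<\min\{p,q\}$ is a limit of full-rank matrices $X_j$ with $f(X_j)\to f(X)$.*

**Proof.** Full-rank matrices are dense, and $f$ is continuous on the open set $U_\Omega$. It therefore suffices to show that $\Omega$ carries $X$.

Suppose that it does not. By invariance, $\Omega$ carries no matrix $PXQ$. By Theorem 3.6(i), these matrices lie in countably many hyperplanes. The Baire theorem then gives $Z\ne0$ and $c\in\mathbb R$ such that $\langle Z,PXQ\rangle=c$ on a nonempty open subset of $SO(p)\times SO(q)$. By analyticity and connectedness, the identity holds on the whole group.

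The matrix $X$ has nonzero left and right null vectors, and the corresponding reflections leave it unchanged. Hence the identity holds for all orthogonal $P,Q$. Replacing $P$ by $-P$ gives $c=0$. Aligning the singular value decompositions of $PXQ$ and $Z$ gives $c=\sum_i\sigma_i(Z)\sigma_i(X)>0$, a contradiction. ∎

### 3.1 Characterization of the descent property

Let $\mathcal A$ be the family of flats contained in $\operatorname{dom}f$. For $A\in\mathcal A$, define
$$f_A(x):=\limsup_{y\to x,\ y\in A}f(y)\qquad(x\in A).$$
Any continuous function on $A$ that majorizes $f$ also majorizes $f_A$. Moreover,

$$f\le f_A\le f_B\ \text{ on }A\qquad\text{whenever }A\subseteq B\in\mathcal A. \tag{3.3}$$

**Lemma 3.9 (semiconcavity on flats).** *Let $f$ have the descent property with constant $L$. A flat $A$ belongs to $\mathcal A$ if and only if $U_A\ne\emptyset$. In that case $f_A$ is real-valued and $L$-semiconcave, and it equals $f$ on the dense subset $U_A$ of $A$.*

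**Proof.** If $A\in\mathcal A$, then $U_A$ is dense in $A$ by Lemma 3.3.

Conversely, let $U_A\ne\emptyset$. By Rademacher's theorem, the set $S$ of points of $U_A$ at which $f|_A$ is differentiable is dense in $U_A$. For $a\in S$, let $p_a\in\vec A$ be the gradient. Then $\mathrm df(a)(w)\le\langle p_a,w\rangle$ for $w\in\vec A$, so (1.3) gives
$$f(y)\le g(y):=\inf_{a\in S}\Big\{f(a)+\langle p_a,y-a\rangle+\frac L2\|y-a\|^2\Big\}\qquad(y\in A).$$
Hence $A\in\mathcal A$, and so $S$ is dense in $A$. The function $g$ is real-valued and $L$-semiconcave, hence continuous. It majorizes $f$ and equals $f$ on $S$. Therefore $g=f_A$, and $g=f$ on $U_A$ by continuity. ∎

**Definition 3.10 (essential flats).** For $A\in\mathcal A$, put
$$Z_A:=\{a\in A\mid f_B(a)=f_A(a)\text{ for some }B\in\mathcal A\text{ with }B\supsetneq A\}.$$
We call $A$ *essential* if $Z_A\ne A$.

For example, the essential flats of $\|\cdot\|_0$ are the $2^n$ coordinate subspaces.

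**Lemma 3.11 (limits of larger flats).** *Let $f$ have the descent property, and let $A\in\mathcal A$.*

(i) *The set $Z_A$ is closed in $A$.*

(ii) *If $A$ is not essential, then for each $a\in A$ and $w\in\vec A$ there is $B\in\mathcal A$ with $B\supsetneq A$, $f_B(a)=f_A(a)$ and $f_B'(a;w)\le f_A'(a;w)$.*

**Proof.** The function $f-\frac L2\|\cdot\|^2$ has the descent property with constant zero. Subtracting the quadratic changes neither $\mathcal A$ nor $Z_A$, and does not affect (ii). We may thus assume that $L=0$.

(i) Let $a_j\in Z_A$ converge to $a\in A$. Choose $B_j\in\mathcal A$ with $B_j\supsetneq A$ and $f_{B_j}(a_j)=f_A(a_j)$. By (3.3), we may shrink $B_j$ so that $\vec B_j=\vec A+\mathbb Re_j$ for a unit vector $e_j\perp\vec A$. A supergradient $p_j\in\vec B_j$ of $f_{B_j}$ at $a_j$ satisfies

$$f(y)\le f_{B_j}(y)\le f_A(a_j)+\langle p_j,y-a_j\rangle\qquad(y\in B_j). \tag{3.4}$$

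Choose $r>0$ such that the closed ball of radius $2r$ about $a$ lies in $\Omega$. On this ball $f\ge-c$ for some $c$. For large $j$ with $p_j\neq0$, inserting $y=a_j-rp_j/\|p_j\|$ in (3.4) gives $r\|p_j\|\le f_A(a_j)+c$. Hence $(p_j)$ is bounded. Pass to a subsequence with $p_j\to p$ and $e_j\to e$, and put $B:=\Omega\cap(a+\vec A+\mathbb Re)$. Then $B\supsetneq A$.

Each point $y=a+u+se\in B$, with $u\in\vec A$, is the limit of the points $a+u+se_j$, which lie in $B_j$ for large $j$. By (3.4) and lower semicontinuity,
$$f(y)\le f_A(a)+\langle p,y-a\rangle\qquad(y\in B).$$
Thus $B\in\mathcal A$, and $f_B$ has the same affine majorant. Together with (3.3), this yields

$$f_B(a)=f_A(a),\qquad f_B'(a;u)\le\langle p,u\rangle\quad(u\in\vec B). \tag{3.5}$$

In particular, $a\in Z_A$.

(ii) Since $Z_A=A$, we can apply this construction to $a_j=a+t_jw$ with $t_j\downarrow0$. Taking $y=a$ in (3.4) and using $f_A(a)\le f_{B_j}(a)$ gives
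$$\langle p_j,w\rangle\le\frac{f_A(a+t_jw)-f_A(a)}{t_j}.$$
Hence $\langle p,w\rangle\le f_A'(a;w)$, and (3.5) completes the proof. ∎

**Theorem 3.12 (functions with the descent property).** *Let $f:\Omega\to\overline{\mathbb R}$ be lsc with nonempty domain, and let $L\ge0$. The following are equivalent:*

(a) *$f$ has the descent property with constant $L$;*

(b) *(1.5) and (1.6) hold for a countable family of flats $A_i$ and $L$-semiconcave functions $g_i:A_i\to\mathbb R$;*

(c) *$f$ is calm from below and directionally lower regular, and (1.5) holds for such a family.*

*In this case there are only countably many essential flats, and (b) holds for the family of pairs $(A,f_A)$ with $A$ essential. Every countable representation (1.5) by continuous functions $g_i$ uses all the essential flats.*

**Proof.** Assume (a). We prove (b) and the final assertions in three steps.

*Step 1: a countable representation exists.* Take the flats $A_i$ of Theorem 3.6(ii), and discard those with $U_{A_i}=\emptyset$. By Lemma 3.9, $f_{A_i}$ is a continuous majorant of $f$ on $A_i$ that equals $f$ on $U_{A_i}$. It therefore equals $f$ at every point carried by $A_i$. So (1.5) holds with $g_i=f_{A_i}$.

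*Step 2: every countable representation uses every essential flat.* Let (1.5) hold for countably many continuous functions $g_i:A_i\to\mathbb R$, and let $A$ be essential. By Lemma 3.11(i), the set $A\setminus Z_A$ is nonempty and relatively open. By (F), it contains a point $a$ such that every $A_i$ through $a$ contains $A$. Choose $i$ with $a\in A_i$ and $g_i(a)=f(a)$. Then $A\subseteq A_i\in\mathcal A$, and
$$f_A(a)\le f_{A_i}(a)\le g_i(a)=f(a)\le f_A(a).$$
Since $a\notin Z_A$, we must have $A_i=A$. In view of Step 1, there are only countably many essential flats.

*Step 3: the essential flats suffice.* Fix $x\in\operatorname{dom}f$ and $w$ with $\mathrm df(x)(w)<\infty$. Call $A\in\mathcal A$ *admissible* if
$$x\in A,\qquad w\in\vec A,\qquad f_A(x)=f(x),\qquad f_A'(x;w)\le\mathrm df(x)(w).$$

We claim that $\ell:=\Omega\cap(x+\mathbb Rw)$ is admissible. This is clear for $w=0$. For $w\ne0$ and small $t>0$, (1.3) gives
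$$f(x+tw)\le f(x)+t\,\mathrm df(x)(w)+\frac L2t^2\|w\|^2.$$
Hence $U_\ell\ne\emptyset$ by Lemma 3.3, and $\ell\in\mathcal A$ by Lemma 3.9. The same upper bound holds for $f_\ell(x+tw)$. Since $f_\ell$ is continuous and $f_\ell\ge f$, the claim follows on letting $t\downarrow0$.

By Lemma 3.11(ii), an admissible flat of the largest dimension is essential. On the other hand, let $A\in\mathcal A$ satisfy $x\in A$ and $f_A(x)=f(x)$. Then $f\le f_A$ implies $\mathrm df(x)(u)\le f_A'(x;u)<\infty$ for all $u\in\vec A$. These two facts prove (1.6) for the essential flats. The case $w=0$, together with (3.3), proves (1.5) on $\operatorname{dom}f$. Outside $\operatorname{dom}f$, both sides of (1.5) are infinite.

Thus (a) implies (b), and by Lemma 3.2 it also implies (c). Condition (b) implies (a) by (2.1), exactly as in Example 2.1.

Finally, assume (c). It suffices to check (1.3) when $w:=y-x\ne0$ and $\mathrm df(x)(w)=f'(x;w)$ is finite. Put $\ell:=\Omega\cap(x+\mathbb Rw)$ and $I:=\{i\mid A_i\supseteq\ell\}$. Each $A_i$ with $i\notin I$ meets $\ell$ in at most one point. Since $f(x+tw)$ is finite for all small $t>0$, the set $I$ is nonempty.

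The function $g:=\inf_{i\in I}g_i$ is then a real-valued $L$-semiconcave majorant of $f$ on $\ell$, and it equals $f$ outside a countable set. Choose $t_j\downarrow0$ with $g(x+t_jw)=f(x+t_jw)$. We obtain first $g(x)=f(x)$ and then $g'(x;w)=f'(x;w)$. Inequality (2.1) for $g$ now gives (1.3). ∎

A real-valued function satisfying (1.3) is calm from below, hence automatically lsc. The next two statements therefore need no semicontinuity assumption.

**Corollary 3.13 (real-valued functions).** *If $f:\Omega\to\mathbb R$ has the descent property with constant $L$, then $f$ equals the $L$-semiconcave function $f_\Omega$ outside a nowhere dense set that lies in countably many hyperplanes. This exceptional set is the set of discontinuity points of $f$.*

**Proof.** An lsc function is continuous at $x$ exactly when $f(x)=f_\Omega(x)$. By Lemma 3.9, this equality holds on the dense open set $U_\Omega$. By Theorem 3.12, it holds outside the essential flats of dimension less than $n$. ∎

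**Theorem 3.14 (discontinuity sets).** *A set $D\subseteq\Omega$ is the set of discontinuity points of some function $f:\Omega\to\mathbb R$ with the descent property if and only if both of the following hold:*

(i) *$D$ is a countable union of relatively open subsets of flats of dimension less than $n$;*

(ii) *$D$ is a $G_\delta$ set.*

**Proof.** *Necessity.* We have $D=\{x\mid f(x)<f_\Omega(x)\}$. By Theorem 3.12, this is the union of the relatively open sets $\{x\in A\mid f_A(x)<f_\Omega(x)\}$ over the essential flats $A\ne\Omega$. This proves (i). By Lemma 3.3, the sets $\{x\in F_m\mid f(x)=f_\Omega(x)\}$ are closed. Their union is $\Omega\setminus D$, which proves (ii).

*Sufficiency.* Write $D=\bigcup_{i\ge1}V_i=\bigcap_{i\ge1}G_i$. Here $V_i$ is a possibly empty relatively open subset of a flat $A_i\ne\Omega$, and $G_1\supseteq G_2\supseteq\cdots$ are open. Choose open sets $O_i\subseteq G_i$ with $O_i\cap A_i=V_i$. By summing bump functions with small coefficients, we obtain $\mathcal C^2$ functions $\psi_i$ on $\mathbb R^n$ with
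$$0\le\psi_i\le1/i,\qquad\{\psi_i>0\}=O_i,\qquad\|\nabla^2\psi_i\|\le1.$$
Define
$$f(x):=\min\big(\{0\}\cup\{-\psi_i(x)\mid x\in A_i\}\big).$$
The minimum exists because $\psi_i\le1/i$. We have $f<0$ on $D$, and $f=0$ on the set $\Omega\setminus D$, which is dense by (F). So $f$ is discontinuous at every point of $D$.

Let $x\in D$. Choose $N$ with $f(x)<-1/N$, and define $h$ in the same way as $f$, using only the indices $i\le N$. Then $\min\{h,-1/N\}\le f\le h$. It follows that $f(x)=h(x)$ and $\mathrm df(x)=\mathrm dh(x)$. By Example 2.1, $h$ has the descent property with $L=1$. Hence $f$ satisfies (1.3) at $x$ with $L=1$.

Let $x\in\Omega\setminus D$. Then $x\notin G_i$ for all large $i$, so $x\in O_i$ for only finitely many $i$. For those indices $x\notin A_i$, and so $A_i$ misses a neighborhood of $x$. For every other index, $\psi_i$ and its gradient vanish at $x$, whence $\psi_i(y)\le\frac12\|y-x\|^2$. Consequently,
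$$-\tfrac12\|y-x\|^2\le f(y)\le0\qquad\text{for }y\text{ near }x.$$
Thus $f$ is continuous at $x$ and $\mathrm df(x)=0$. Inequality (1.3) at $x$ follows from $f\le0=f(x)$. ∎

On the real line, the possible discontinuity sets are therefore exactly the countable $G_\delta$ sets. The rationals are excluded. The midpoints of the gaps of a Cantor set of positive measure are allowed, so the closure of $D$ need not be a null set.

## 4 Subderivative Method

From now on, $\Omega=\mathbb R^n$. One might hope to avoid the restrictions of Section 3 by deriving the usual step-size guarantees from a hypothesis weaker than (1.3). The next two results show that such a hypothesis could not be stable under linear perturbations.

**Proposition 4.1 (necessity of the descent property).** *Let $f$ be calm from below, and let $L>0$. Then $f$ has the descent property with constant $L$ if and only if the following holds. For all $v\in\mathbb R^n$, $x\in\operatorname{dom}f$ and unit vectors $w$ with $s:=-\mathrm df^v(x)(w)>0$, the function $f^v$ satisfies (1.4) for every $\alpha\in(0,s/L)$.*

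**Proof.** Inequality (1.4) for $f^v$ can be rewritten as
$$f(x+\alpha w)-f(x)-\alpha\,\mathrm df(x)(w)<\frac{\alpha s}2 .$$
Under (1.3), the left side is at most $L\alpha^2/2$, which gives one implication.

Conversely, fix $\alpha>0$ and a unit vector $w$ with $\mathrm df(x)(w)$ finite. By the choice of $v$, we can make $s$ any number greater than $L\alpha$. Letting $s\downarrow L\alpha$ gives (1.3) for $y=x+\alpha w$. The remaining cases of (1.3) are trivial. ∎

For semialgebraic functions it is enough to test the steepest directions, and to ask only that the objective does not increase. For differentiable $f$, the step in (b) below is the gradient step with step size $2/L$.

**Theorem 4.2 (semialgebraic functions).** *Let $f:\mathbb R^n\to\overline{\mathbb R}$ be lsc and semialgebraic with nonempty domain, and let $L>0$. The following are equivalent:*

(a) *$f$ has the descent property with constant $L$;*

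(b) *whenever $v\in\mathbb R^n$, $x\in\operatorname{dom}f$, and $w$ minimizes $\mathrm df^v(x)(\cdot)$ on the closed unit ball with value $-s\in(-\infty,0)$, one has $f^v\big(x+\frac{2s}Lw\big)\le f^v(x)$;*

(c) *(1.5) holds with finitely many flats and semialgebraic $L$-semiconcave functions.*

**Proof.** Example 2.1 shows that (c) implies (a). Inserting $y=x+\frac{2s}Lw$ in (1.3) shows that (a) implies (b). Assume (b).

We use three standard facts [5]. Sets defined by first-order formulas from semialgebraic sets are semialgebraic. A semialgebraic set has finitely many connected components, each semialgebraic. The set $\operatorname{dom}f$ has a finite partition into semialgebraic embedded $\mathcal C^1$ manifolds on each of which $f$ is $\mathcal C^1$.

The graphs $\Gamma_1,\dots,\Gamma_r$ over these manifolds are locally closed and partition $\operatorname{gph}f$. Their interiors relative to $\operatorname{gph}f$ have dense union. Indeed, each nonempty open subset of $\operatorname{gph}f$ has a nonempty open subset in which some $\Gamma_j$ is dense, and a dense locally closed set is open. Passing to the components of these interiors, we obtain finitely many connected semialgebraic $\mathcal C^1$ manifolds $M$ such that:

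- $f|_M$ is $\mathcal C^1$;
- the graph of $f|_M$ is open in $\operatorname{gph}f$;
- the union of these graphs is dense in $\operatorname{gph}f$.

Fix one such $M$ and a point $x\in M$. Let $T:=T_M(x)$, and let $p_x\in T$ be the gradient of $f|_M$. By lower semicontinuity and openness of the graph,

$$y_j\to x,\quad\limsup_jf(y_j)\le f(x)\quad\Longrightarrow\quad y_j\in M\text{ for large }j. \tag{4.1}$$

Hence $\mathrm df(x)(w)$ equals $\langle p_x,w\rangle$ for $w\in T$, and equals $\infty$ otherwise.

Given a nonzero $u\in T$, take $v=p_x+\frac L2u$. Then (b) applies with $w=u/\|u\|$ and $s=\frac L2\|u\|$. It gives

$$f(x+u)\le f(x)+\langle p_x,u\rangle+\frac L2\|u\|^2\qquad(u\in T). \tag{4.2}$$

By (4.1) and (4.2), $M$ contains a neighborhood of $x$ in $x+T$. The dimensions agree, so $M$ coincides with $x+T$ near $x$. Thus the map $x\mapsto x+T_M(x)$ is locally constant on $M$. By connectedness, it has a single value $A_M$. On $A_M$, define
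$$g_M(y):=\inf_{x\in M}\Big\{f(x)+\langle p_x,y-x\rangle+\frac L2\|y-x\|^2\Big\}.$$
By (4.2), this is a real-valued, semialgebraic, $L$-semiconcave majorant of $f$ on $A_M$ that equals $f$ on $M$.

Each point $(y,f(y))\in\operatorname{gph}f$ lies in the closure of the graph over one of the finitely many manifolds $M$. For that manifold, $y\in A_M$ and $g_M(y)=f(y)$. This proves (c). ∎

### 4.1 Analysis of the iterates

Let $f$ have the descent property. For $x\in\operatorname{dom}f$, let $E(x)$ be the intersection of the essential flats through $x$. By Theorem 3.12 there is at least one such flat, so $E(x)\in\mathcal A$.

We now let the backtracking at iteration $k$ start from a trial step $\tau_k>0$, so that it tests $\tau_k,\tau_k\mu,\tau_k\mu^2,\dots$ Call $\tau_k$ *exceptional* if some point $x_k+\tau_k\mu^jw_k$ lies in an essential flat that does not contain the line $x_k+\mathbb Rw_k$. Each such flat meets the line at most once. By Theorem 3.12, only countably many values of $\tau_k$ are exceptional for given $x_k$ and $w_k$. A draw of $\tau_k$ from a distribution without atoms avoids them with probability one.

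**Theorem 4.3 (reduction to semiconcave functions).** *Let $f$ have the descent property, and consider a run of the subderivative method in which no $\tau_k$ is exceptional.*

(i) *One has $E(x_0)\subseteq E(x_1)\subseteq\cdots$, and at most $n$ of these inclusions are strict.*

(ii) *If $E(x_{k+1})=E(x_k)=:E$, then iteration $k$ is also an iteration of the method for the semiconcave function $f_E$ on $E$, with the same direction and step size.*

(iii) *If $f$ is real-valued, then for all $x_0$ outside a countable union of hyperplanes, the whole run is a run of the method for the semiconcave function $f_{\mathbb R^n}$.*

**Proof.** By (1.3), every trial point $y$ of iteration $k$ lies in $\operatorname{dom}f$. Since $\tau_k$ is not exceptional, the essential flats through $y$ are exactly those containing $x_k+\mathbb Rw_k$. Hence $E(y)=E(x_{k+1})$, and this flat contains both the line and $E(x_k)$. A strict inclusion increases the dimension, which proves (i).

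Next, let $z\in\operatorname{dom}f$ and $E=E(z)$. If $A$ is an essential flat through $z$ with $f_A(z)=f(z)$, then $f\le f_E\le f_A$ on $E$. Therefore $f_E(z)=f(z)$, and
$$\mathrm df(z)(u)\le f_E'(z;u)\le f_A'(z;u)\qquad(u\in\vec E).$$
Minimizing over such $A$ and using (1.6), we obtain $\mathrm df(z)=f_E'(z;\cdot)$ on $\vec E$.

In case (ii), these identities hold with the same flat $E$ at $x_k$ and at every trial point, and $w_k\in\vec E$. So $w_k$ minimizes $f_E'(x_k;\cdot)$ on the unit ball of $\vec E$, and the tests (1.4) for $f$ and $f_E$ coincide.

For (iii), take $x_0$ outside all essential flats of dimension less than $n$. Then $E(x_k)=\mathbb R^n$ for every $k$. Thus (ii) applies at every iteration, and the stopping tests also coincide. ∎

**Concluding remarks.** The descent property admits discontinuous and extended-real-valued functions, but only as countable minima of semiconcave functions on affine subspaces. The $\ell_0$-regularized problems of Example 2.2 are typical of this class. For real-valued objectives, with a generic starting point and generic trial steps, the subderivative method never meets the discontinuities: on $\varphi+\lambda\|\cdot\|_0$, for instance, it behaves exactly as it does on $\varphi$. For finite backtracking, Theorem 3.6 gives only a necessary condition. The indicator of a closed disc satisfies its conclusion but does not have finite backtracking, and a full characterization of that property remains open.
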